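\documentclass[paper=a4, DIV=calc]{scrartcl}

\usepackage[T1]{fontenc}
\addtokomafont{sectioning}{\rmfamily}
\usepackage{mathptmx,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\NN{\mathbb{N}}
\newcommand\NP{\mathsf{NP}}
\newcommand\PP{\mathsf{P}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\pmax{p_{\max}}

\title{Scheduling with Tree Assignment Restrictions
  within $(1+o(1))\OPT+\epsilon\pmax$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Makespan minimization with tree-hierarchical assignment restrictions is
  known to admit a PTAS, whose error is $\epsilon\OPT$. This note lowers the
  error to $\delta\OPT+\epsilon\pmax$, where $\pmax$ is the largest job
  length, in time $f(\delta,\epsilon)\cdot|I|^{O(1/\epsilon)}$. The degree
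  of the polynomial does not depend on $\delta$, and for every fixed
  $\epsilon$ we reach makespan $(1+o(1))\OPT+\epsilon\pmax$ in polynomial
  time. A second algorithm reaches $\OPT+\epsilon\pmax$ in quasi-polynomial
  time. Both algorithms are deterministic, assume machines of equal speed,
  and extend to assignment restrictions of bounded rankwidth.
\end{abstract}

\section{Introduction}

In scheduling with \emph{assignment restrictions}, there are $n$ jobs and
$m$ machines. Job $j$ has a positive integer length $p_j$ and a nonempty set
$M_j$ of \emph{feasible} machines. A schedule puts each job on one of its
feasible machines. The \emph{load} of a machine is the total length of its
jobs, and the largest load, the \emph{makespan}, is to be minimized. We
write $\OPT$ for the optimal makespan, $\pmax$ for the largest job length,
$N$ for $n+m$, and $|I|$ for the encoding length of the instance.

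Lenstra, Shmoys and Tardos~\cite{LST} find a schedule of makespan at most
$\OPT+\pmax$ in polynomial time, and they show that no ratio below $3/2$ is
achievable unless $\PP=\NP$. Approximation schemes therefore need some
structure in the sets $M_j$. The restrictions are \emph{tree-hierarchical}
if the machines are the nodes of a given rooted tree and each $M_j$ consists
of a node and all of its ancestors.

\paragraph{Related results}

For tree-hierarchical restrictions, the $4/3$-approximation of Huo and
Leung~\cite{HL} was improved to a PTAS by Schwarz~\cite{Schwarz} and by
Epstein and Levin~\cite{EL}. Schwarz's scheme takes time
$|I|^{O(\epsilon^{-1}\log(1/\epsilon))}$, and he asks whether there is an
EPTAS, that is, whether the exponent can be made independent of the
accuracy. Jansen, Maack and Solis-Oba~\cite{JMS} extend the PTAS to all
instances whose \emph{incidence graph}, which joins each job to its feasible
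machines, has bounded rankwidth. This class contains the tree-hierarchical
and the nested restrictions. Interval restrictions, in contrast, have no
PTAS unless $\PP=\NP$~\cite{MJ}.

The error $\epsilon\OPT$ of a PTAS beats the error $\pmax$ of~\cite{LST}
only as long as $\OPT<\pmax/\epsilon$. Buchem, Rohwedder, Vredeveld and
Wiese~\cite{BRVW} introduced \emph{additive} approximation schemes, whose
error $\epsilon\pmax$ dominates both, and gave one for identical machines.
Jansen, Ohnesorge and Schumacher~\cite{JOS} recently obtained an efficient
version. In these two works, every job is feasible on every machine.

\paragraph{Contribution of this note.}

We show that the exponent only has to pay for an error measured against
$\pmax$. The part of the error that is proportional to $\OPT$ can be made
arbitrarily small without raising the exponent.

\begin{theorem}\label{thm:main}
  Suppose that the assignment restrictions are tree-hierarchical, or that
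  the rankwidth of the incidence graph is bounded by a constant. For all
  $0<\delta\le\epsilon\le1/2$, a schedule of makespan at most
  \[
    (1+\delta)\OPT+\epsilon\pmax
  \]
  can be computed in time
  $2^{O(\delta^{-1}\log(1/\delta)\log(1/\epsilon))}\cdot|I|^{O(1/\epsilon)}$.
\end{theorem}

Here and below, algorithms are deterministic, logarithms have base two, and
hidden constants may depend on the rankwidth bound. To compare with earlier
work, consider instances with $\OPT=\pmax/(4\delta)$. The bound
$\OPT+\pmax$ is then too weak to give the guarantee of
Theorem~\ref{thm:main}, and the earlier schemes have to be run with accuracy
$O(\delta)$, so that their exponent grows with $1/\delta$.

\begin{corollary}\label{cor:main}
  For the instances of Theorem~\ref{thm:main} with $N\ge4$, and for
  $0<\epsilon\le1/2$, one can compute
  \begin{enumerate}
  \item[(a)] a schedule of makespan at most
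    $\OPT+\epsilon\max\{\pmax,\ \OPT\cdot\frac{\log\log N}{\log N}\}$, in
    polynomial time for fixed $\epsilon$;
  \item[(b)] a $(1+\epsilon)$-approximation in time
    $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}\cdot
    |I|^{O(1+\pmax/(\epsilon\OPT))}$.
  \end{enumerate}
\end{corollary}

If quasi-polynomial time is allowed, the multiplicative error disappears.

\begin{theorem}\label{thm:additive}
  For the instances of Theorem~\ref{thm:main} and $0<\epsilon\le1/2$, a
  schedule of makespan at most $\OPT+\epsilon\pmax$ can be computed in time
  $(|I|/\epsilon)^{O(\epsilon^{-3}\log^3N)}$.
\end{theorem}

Like~\cite{Schwarz,JMS}, we use dynamic programs that count the jobs
crossing a cut. For Theorem~\ref{thm:main}, only $O(1/\epsilon)$ counts are
exact. The others are stored on a geometric scale, a device used by
Lampis~\cite{Lampis} for graphs of bounded width. Inexact counts send some
jobs into places reserved for a slightly different length. The main new step
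(Lemma~\ref{lem:repair}) shows that this need happen only once per machine.
For Theorem~\ref{thm:additive}, we start from the relaxation of~\cite{BRVW},
in which jobs may be split but their number on each machine is integral. The
main new step (Lemma~\ref{lem:few}) shows that polylogarithmically many
average job lengths suffice in each complete bipartite piece of the
incidence graph.

\section{Rounding and decomposing the instance}

Both algorithms begin by making the job lengths polynomially bounded and by
computing a shallow decomposition of the incidence graph.

Put $K=\lceil4/\epsilon\rceil$ and $u=\pmax/(Kn)$, and replace each length
$p_j$ by $\lceil p_j/u\rceil$. We set
\[
  \Delta=n\qquad\text{and}\qquad L=K\Delta,
\]
so that all lengths of this \emph{scaled instance} are integers in $[1,L]$
and $u\Delta\le\epsilon\pmax/4$. Its optimum $\OPT'$ satisfies
$u\OPT'\le\OPT+u\Delta$, because each of the $n$ jobs has grown by less than
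one unit. Conversely, the original makespan of a schedule is at most $u$
times its scaled makespan. This proves:

\begin{lemma}\label{lem:scale}
  Let $0\le\delta\le1$. A schedule of makespan at most
  $(1+\delta)\OPT'+2\Delta$ in the scaled instance has makespan at most
  $(1+\delta)\OPT+\epsilon\pmax$ in the original instance.
\end{lemma}

From now on, $p_j$ denotes the scaled length. For $k=1,\dots,K$, the lengths
in $((k-1)\Delta,k\Delta]$ form \emph{band} $k$. We will need the following
case of the rounding theorem of Lenstra, Shmoys and Tardos.

\begin{lemma}[\cite{LST}]\label{lem:lst}
  If jobs of length at most $p$ can be assigned fractionally to their
  feasible machines with load at most $d_i$ on each machine $i$, then an
  integral assignment with loads at most $d_i+p$ can be found in polynomial
  time.
\end{lemma}

Let $V$ be the set of all jobs and machines, and let $X\subseteq V$. Two
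jobs of $X$, or two machines of $X$, belong to the same \emph{class} of $X$
if they have the same neighbours outside $X$ in the incidence graph. A
\emph{decomposition} is a rooted binary tree of subsets of $V$ in which the
root is $V$, the leaves are the singletons, and every inner node is the
disjoint union of its two children. Its \emph{width} is the largest number
of classes of a node.

Recall that a graph has rankwidth at most $\kappa$ if its vertices can be
placed on the leaves of a tree of maximum degree three such that, for each
edge of the tree, the adjacency matrix between the two sides has rank at
most $\kappa$ over $\mathrm{GF}(2)$. It is known that such trees can be
balanced, see Courcelle and Kant\'e~\cite{CK}. We include a proof of the
version that we use.

\begin{lemma}\label{lem:decomp}
  For the instances of Theorem~\ref{thm:main}, a decomposition of width
  $w=O(1)$ and height $h=O(\log N)$ can be computed in polynomial time.
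\end{lemma}

\begin{proof}
  We first place the elements of $V$ on distinct leaves of a tree $T$ with
  $O(N)$ nodes and maximum degree three, such that each side of each edge
  has at most $w_0=O(1)$ classes. For rankwidth at most a constant $\kappa$,
  the polynomial-time algorithm of Oum and Seymour~\cite{OS} finds a tree in
  which all ranks are at most $3\kappa+1$. Each of the matrices then has at
  most $2^{3\kappa+1}$ different rows, so $w_0=2^{3\kappa+2}$ will do.

  For tree-hierarchical restrictions, $T$ can be written down directly.
  Replace each machine $v$ by a path. To its nodes attach, one per node and
  starting at the top, a leaf for $v$, a leaf for each job whose lowest
  feasible machine is $v$, and the top of the path of each child of $v$.
  Below any edge we find either a single element of $V$, or a set whose jobs
  all have the same feasible machines outside the set and whose machines are
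  feasible for no job outside the set. Hence $w_0=3$ will do.

  We now split $T$ recursively into connected pieces by deleting one edge at
  a time, keeping the number of edges that leave a piece at most three.
  Consider a piece with at least two nodes. If at most two edges leave it,
  delete an edge such that each part keeps at most $3/4$ of the nodes. Such
  an edge exists in every tree of maximum degree three. If three edges leave
  it, there is a node $c$ from which they are reached in three different
  directions. Delete the edges of the piece at $c$ one after the other. Each
  part that is split off is left by two edges, and the part containing $c$
  is left by three until it is a single node. The size of a piece thus drops
  by a constant factor within four steps, and the recursion has depth
  $O(\log N)$.

  The subsets of $V$ contained in the pieces form a decomposition, once
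  empty sets and repetitions are removed. Each of them is the intersection
  of at most three sides of edges of $T$. Elements that share a class in
  each of these sides share a class in the intersection. So the width is at
  most $w_0^3$.
\end{proof}

Fix such a decomposition. Every class of a child is contained in a class of
its parent. Let $A$ be a job class of one child of $X$, and let $B$ be a
machine class of the other child. By the definition of classes, either all
pairs in $A\times B$ are feasible or none is. In the first case we call
$(A,B)$ a \emph{block at $X$}. There are at most $w^2$ blocks at a node.
Every feasible pair of a job and a machine lies in exactly one block, which
is at the lowest common ancestor of their leaves.

\section{The algorithm}

We now prove Theorem~\ref{thm:main}. For an integer $C\le L/\delta$, we give
a procedure that either fails or returns a schedule of makespan at most
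$(1+\delta)C+2\Delta$, and that does not fail if $\OPT'\le C$. This is
enough by Lemma~\ref{lem:scale}. Indeed, we try all such $C$ and use the
smallest successful one, which is at most $\OPT'$. If there is none, then
$\OPT'>L/\delta$, and Lemma~\ref{lem:lst} yields makespan at most
$\OPT'+L\le(1+\delta)\OPT'$.

\paragraph{Items.}

Jobs in band $1$ are \emph{small} and the others are \emph{large}. A small
job $j$ is cut into $p_j$ \emph{items} of size $1$. A large job becomes a
single item, whose size is found as follows. In each band $k\ge2$, take the
smallest length $q$ of a job not yet treated, give size $q$ to all jobs of
this band with length in $[q,(1+\delta)q]$, and repeat. Band $k$ receives at
most $1+\log_{1+\delta}\frac{k}{k-1}$ sizes. So the set $Q$ of all sizes has
cardinality
\[
  D\le K+\log_{1+\delta}K=O(\delta^{-1}\log(1/\epsilon)).
\]
Moreover $D\le n$, there are at most $n^2$ items, and band $1$ contains no
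size other than $1$.

\paragraph{Plans.}

A \emph{tuple} for a node $X$ has an entry $z(E,q)\in\{0,\dots,n^2\}$ for
each class $E$ of $X$ and each $q\in Q$. For a job class, the entry is meant
to count its items of size $q$ that are scheduled outside $X$. For a machine
class, it counts the \emph{slots} of size $q$ that its machines reserve for
items from outside $X$.

Let $\eta=\delta/(2hK)$. Divide $\{0,\dots,n^2\}$ into $\{0\}$ and
consecutive ranges of the form $\{a,\dots,\lfloor(1+\eta)a\rfloor\}$, where
the last one may be cut short. There are
$O(\eta^{-1}\log N)=O(\delta^{-2}\log^2N)$ ranges. The \emph{signature} of a
tuple records
\begin{itemize}
\item for each class $E$ and each band, the exact sum of $z(E,q)$ over the
  sizes $q$ in that band;
\item for each class $E$ and each size $q$, the range that contains
  $z(E,q)$.
\end{itemize}

A \emph{plan} makes the following choices, which define a tuple $z_X$ for
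every node and a second tuple $\bar z_X$ for every node except the root.
\begin{enumerate}
\item At the leaf $X$ of a job, $z_X$ counts the items of this job.
\item At the leaf $X$ of a machine, $z_X$ is any tuple whose slots have
  total size at most $C$.
\item At an inner node $X$, it chooses nonnegative integers $y(A,B,q)$ for
  all blocks $(A,B)$ at $X$ and $x(E,q)$ for all classes $E$ of the two
  children, for every $q\in Q$. These say what is matched at $X$ and what is
  passed on. For a class $E$ of a child $Y$ and a class $E'$ of $X$, we set
  \[
    \bar z_Y(E,q)=x(E,q)+\sum_{(A,B):\,E\in\{A,B\}}y(A,B,q),
    \qquad
    z_X(E',q)=\sum_{E\subseteq E'}x(E,q),
  \]
  where the last sum ranges over classes of both children.
\end{enumerate}
We require that $z_V=0$, and that $z_X$ and $\bar z_X$ have the same
signature for every $X\ne V$. The two tuples need not be equal.

\begin{lemma}\label{lem:plan}
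  If $\OPT'\le C$, then a plan exists. One can find a plan, or decide that
  there is none, in time $(1/\delta)^{O(D)}N^{O(K)}$.
\end{lemma}

\begin{proof}
  Take a schedule of makespan at most $C$ and give each machine one slot for
  each of its items. Let $y(A,B,q)$ count the items of size $q$ from $A$
  that are scheduled on $B$. Let $x(E,q)$ count the items or slots of size
  $q$ in $E$ whose partner lies outside $X$. This is a plan, even with
  $z_X=\bar z_X$ for all $X\neq V$.

  To find a plan, we compute from the leaves upwards all signatures that
  $z_X$ can have when the requirements hold at the proper descendants of
  $X$. At a job leaf there is just one. At a machine leaf, we test for each
  signature whether some tuple of total size at most $C$ has it. At an inner
  node $X$ with children $Y$ and $Z$, we take each signature for $X$ and
  each pair of signatures found for $Y$ and $Z$, and test whether some
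  choice of $x$ and $y$ gives these signatures to $z_X$, $\bar z_Y$ and
  $\bar z_Z$. We store one witness for each signature found. A plan exists
  if and only if the signature of the zero tuple is found at the root, and
  the witnesses then form a plan.

  A signature is described by linear equations and inequalities. Each test
  is therefore an integer program in $O(D)$ variables. Kannan's
  algorithm~\cite{Kannan} solves an integer program in $d$ variables in time
  $d^{O(d)}$ times a polynomial in its encoding length. The number of
  signatures for a node is at most
  \[
    (n^3+1)^{wK}\cdot O(\delta^{-2}\log^2N)^{wD}.
  \]
  From $(\ln N)^d/d!\le N$ we get $(\log N)^{O(D)}\le D^{O(D)}N$. Since
  $D=O(\delta^{-2})$, the time bound follows.
\end{proof}

\paragraph{From a plan to a schedule.}

We read a plan as a network. For every node $X\ne V$ and every class $E$ of
$X$, there is a \emph{cable} between $X$ and its parent. For each $q$, it
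has $z_X(E,q)$ \emph{ports} of size $q$ at its lower end and $\bar z_X(E,q)$
at its upper end. Cables of machine classes are directed upwards and cables
of job classes downwards, and accordingly we speak of \emph{entry} and
\emph{exit} ports. The lower ports at a machine leaf are the slots of that
machine. The lower ports at a job leaf are the items of that job.

At an inner node $X$, we link exit ports to entry ports of the same size
$q$. For each block $(A,B)$, we link $y(A,B,q)$ exit ports of the cable of
$B$ to entry ports of the cable of $A$. For each class $E$ of a child, we
make $x(E,q)$ links between its cable and the cable of the class of $X$ that
contains $E$. The equations in the definition of a plan allow us to use
every port at $X$ exactly once. At the root, all $x(E,q)$ vanish. These
links are now fixed.

A \emph{wiring} chooses, in each cable, a bijection from the entry ports to
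the exit ports that preserves bands. It divides the network into disjoint
\emph{routes}, which match the slots bijectively to the items. A route
climbs through cables of machine classes, turns in a block $(A,B)$, and
descends through cables of job classes. So it uses at most $2h$ cables. Its
machine lies in $B$ and its job lies in $A$, hence the machine is feasible
for the job. Its slot and its item are in the same band.

\begin{lemma}\label{lem:repair}
  Given a plan, one can find in polynomial time a wiring in which every
  machine has at most one slot that is matched to an item of a different
  size.
\end{lemma}

\begin{proof}
  Suppose a cable has $a$ entry ports and $a'$ exit ports of size $q$. We
  connect $\min\{a,a'\}$ such entry ports to such exit ports. Having done
  this for all $q$, we connect the remaining ports arbitrarily within their
  bands, which is possible because the band sums at the two ends agree. An
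  entry port that is connected to a port of another size is a \emph{break}.
  There are no breaks in band $1$.

  Cut every route directly after each of its breaks, and call the resulting
  parts \emph{tracks}. All ports of a track have the same size. A track that
  begins at a slot is \emph{owned} by the machine of that slot. Each other
  track gets an owner of its own. In the rest of the proof, tracks and
  owners always refer to this first wiring.

  We want to choose, for each break $b$, an entry port $\pi(b)$ of the same
  cable and size that is not a break, such that the chosen ports have
  pairwise different owners. Consider a cable and a size with $a>a'$. As $a$
  and $a'$ lie in the same range, we have $a'\ge1$ and $a-a'\le\eta a'$. Let
  each of the $a-a'$ breaks spread one unit of weight evenly over the $a'$
  entry ports of this size that are not breaks. Then a port receives weight
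  at most $\eta$, a track receives at most $2h\eta$, and tracks in band $1$
  receive nothing. A machine has at most $C/\Delta\le K/\delta$ slots
  outside band $1$. So every owner receives weight at most
  $2h\eta K/\delta=1$. The weights are thus a fractional matching between
  breaks and owners that covers all breaks. By Hall's theorem, its support
  contains an integral matching that covers all breaks, and a bipartite
  matching algorithm gives us $\pi$.

  For each break $b$, exchange the exit ports connected to $b$ and $\pi(b)$.
  These exchanges involve disjoint pairs of ports. They produce a second
  wiring, whose breaks are exactly the ports $\pi(b)$.

  Consider a route of the second wiring that has a break. Let $\pi(b)$ be
  its first break, and let $t$ be the track containing $\pi(b)$. The entry
  ports of $t$ before $\pi(b)$ were not breaks, as a break ends its track.
  Nor were they chosen by $\pi$, which chooses at most one port per track.
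  Their connections are therefore unchanged, and our route contains all of
  $t$ up to $\pi(b)$. Suppose that $t$ begins at the exit port that used to
  follow some break $b'$. This port now follows $\pi(b')$, which would be an
  earlier break on our route, a contradiction. Hence $t$ begins at a slot,
  and this is the slot of our route.

  So the size can change along a route only if the track beginning at its
  slot contains a chosen port. Every machine owns at most one such track.
\end{proof}

We assign the items along the routes of Lemma~\ref{lem:repair}. Let machine
$i$ have $d_i$ slots of size $1$. A large job in a slot of size $q$ has
length at most $(1+\delta)q$ if its item has size $q$. Otherwise its length
is at most $q+\Delta$, since it lies in the band of $q$, and this case
occurs at most once on $i$. The large jobs on $i$ thus have total length at
most $(1+\delta)(C-d_i)+\Delta$. The items of size $1$ form a fractional
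assignment of the small jobs with loads $d_i$, which Lemma~\ref{lem:lst}
turns into an integral one with loads at most $d_i+\Delta$. The makespan is
at most $(1+\delta)C+2\Delta$. Together with Lemma~\ref{lem:plan} and the
bounds on $K$ and $D$, this proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
  For (a), apply Theorem~\ref{thm:main} with $\epsilon/2$ in place of
  $\epsilon$ and with $\delta=\frac{\epsilon\log\log N}{2\log N}$. For fixed
  $\epsilon$ we have $\delta^{-1}\log(1/\delta)=O(\log N)$. For (b), use the
  $2$-approximation of~\cite{LST} to compute a number $\Lambda$ with
  $\max\{\pmax,\OPT/2\}\le\Lambda\le\OPT$. Then apply
  Theorem~\ref{thm:main} with $\delta=\epsilon/2$ and with
  $\min\{1/2,\ \epsilon\Lambda/(2\pmax)\}$ in place of $\epsilon$.
\end{proof}

\section{Removing the multiplicative error}

For Theorem~\ref{thm:additive}, we return to the scaled lengths and round
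the jobs no further. Given an integer $C\le nL$, our procedure will either
fail or return a schedule of makespan at most $C+2\Delta$, and it will not
fail if $\OPT'\le C$. Trying all $C$ and using Lemma~\ref{lem:scale} with
$\delta=0$ then gives the theorem.

A \emph{group at $X$} consists of a block $(A,B)$ at $X$ and a band $k$. It
\emph{admits} the jobs of $A$ that lie in band $k$ and all machines of $B$.
There are at most $G=hw^2K$ groups at the proper ancestors of a node. In
particular, a machine is admitted by at most $G$ groups. We put
\[
  \lambda=\lceil\log n\rceil,\qquad R=(4KG+2)(\lambda+1),
\]
and let $\Gamma$ be the set of multiples of $\Delta/(2^\lambda G)$ in
$[0,L]$.

Within a group, assignment restrictions play no role. The next lemma uses
this freedom to bring the average job lengths on the machines close together
without changing any load. In a fractional distribution, the \emph{number}
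of jobs on a machine means the sum of the fractions it receives.

\begin{lemma}\label{lem:few}
  Let a set $P$ of jobs be distributed integrally over a set $S$ of
  machines, with total length $v_i>0$ on each $i\in S$. Then there are
  positive integers $\nu_i$ and numbers $a_i\in\Gamma$ such that
  \begin{enumerate}
  \item[(i)] $P$ can be distributed fractionally over $S$ so that $i$
    receives exactly $\nu_i$ jobs, of total length $v_i$;
  \item[(ii)] $v_i\le\nu_ia_i\le v_i+\Delta/G$ for all $i\in S$;
  \item[(iii)] the $a_i$ take at most $R$ different values.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The set of vectors $\nu$ of positive integers that satisfy (i) is finite
  and nonempty. Choose one that minimizes $\sum_i\nu_i^2/v_i$. We claim that
  \begin{equation}\label{eq:close}
    \frac{\nu_i-1}{v_i}\le\frac{\nu_{i'}+1}{v_{i'}}
    \qquad\text{for all }i,i'\in S.
  \end{equation}
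  If this fails for $i$ and $i'$, then
  $\nu_i/v_i-\nu_{i'}/v_{i'}>1/v_i+1/v_{i'}$, so
  $\theta=(\nu_i/v_i-\nu_{i'}/v_{i'})^{-1}$ is positive and smaller than
  both $v_i$ and $v_{i'}$. Exchange a $\theta/v_i$ share of everything on
  $i$ for a $\theta/v_{i'}$ share of everything on $i'$. Both total lengths
  are preserved, $\nu_i$ falls by exactly one, and $\nu_{i'}$ rises by
  exactly one. The objective changes by
  $(2\nu_{i'}+1)/v_{i'}-(2\nu_i-1)/v_i<0$, a contradiction.

  By~\eqref{eq:close}, the intervals $[(\nu_i-1)/v_i,(\nu_i+1)/v_i]$
  intersect pairwise. Each of them also meets $[1/L,1]$, in the point
  $\nu_i/v_i$. So they have a common point $1/\tau$ with $\tau\in[1,L]$.
  From $|\nu_i-v_i/\tau|\le1$ we obtain
  \[
    |v_i/\nu_i-\tau|\le L/\nu_i .
  \]

  Let $t_i\le2^\lambda$ be the least power of two that is at least $\nu_i$,
  and obtain $a_i$ by rounding $v_i/\nu_i$ up to a multiple of
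  $\Delta/(t_iG)$. Since $L$ is such a multiple, $a_i\in\Gamma$, and (ii)
  holds because $\nu_i\le t_i$. For the machines with $t_i=t$, all averages
  $v_i/\nu_i$ lie within $2L/t$ of $\tau$. They are therefore rounded to at
  most $4KG+2$ different values. There are at most $\lambda+1$ values of
  $t$, which gives (iii).
\end{proof}

A \emph{layout} chooses for each group $g$ a list
$a_{g1}\le\dots\le a_{gR}$ of slot sizes from $\Gamma$. It gives each job a
label $(g,r)$ such that $g$ admits the job. It gives each machine $i$ a
nonnegative integer number $\nu_{igr}$ of slots with label $(g,r)$ and size
$a_{gr}$, where $\nu_{igr}=0$ unless $g$ admits $i$. We require:
\begin{enumerate}
\item[(L1)] The slots of each machine have total size at most $C+\Delta$.
\item[(L2)] Each label is carried by equally many jobs and slots.
\item[(L3)] For all $g$ and $r$, the total length of the jobs with labels
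  $(g,1),\dots,(g,r)$ is at most the total size of the slots with these
  labels.
\end{enumerate}
Prefix conditions like (L3) also appear in~\cite{BRVW}. A single job may
well be longer than the slots with its label.

\begin{lemma}\label{lem:layout}
  If $\OPT'\le C$, then a layout exists. One can find a layout, or decide
  that there is none, in time $(KN)^{O(GR)}$.
\end{lemma}

\begin{proof}
  Take a schedule of makespan at most $C$. Each job, together with its
  machine, determines exactly one group. For each group $g$ that is used,
  apply Lemma~\ref{lem:few} to its jobs and the machines that hold them.
  List the different values $a_i$ in increasing order, and give machine $i$
  its $\nu_i$ slots of size $a_i$. Pad all lists, including those of unused
  groups, to length $R$ with copies of $L$ that have no slots. Summing (ii)
  over the at most $G$ groups of a machine gives (L1). Label the jobs of $g$
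  in order of increasing length so that (L2) holds. If there are $s$ slots
  with labels $(g,1),\dots,(g,r)$, then by (i) and (ii) their machines
  fractionally hold $s$ jobs of $g$, of total length at most the total size
  of these slots. The $s$ shortest jobs of $g$ are no longer in total, which
  is (L3).

  We find a layout by dynamic programming over the decomposition. A
  \emph{state} of a node $X$ contains four numbers for each group $g$ at a
  proper ancestor of $X$ and each $r\le R$: the size $a_{gr}$, the number of
  jobs in $X$ with label $(g,r)$, their total length, and the number of
  slots with this label on the machines in $X$. By (L2), we only need slot
  counts up to $n$. Each of the four numbers thus has $(KN)^{O(1)}$ possible
  values, and there are $(KN)^{O(GR)}$ states.

  We compute the states that arise from choices satisfying (L1) for the
  machines in $X$, and (L2) and (L3) for the groups at $X$ and its
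  descendants. At a leaf, the state specifies all choices and can be checked
  directly. At an inner node $X$, we combine every two states of the
  children that agree on the slot sizes, by adding their counts and total
  lengths. All jobs and machines admitted by a group at $X$ lie in $X$. So
  we can check (L2) and (L3) for these groups and then forget their entries.
  A layout exists if and only if the empty state is obtained at the root,
  and stored witnesses recover it.
\end{proof}

It remains to turn a layout into a schedule. We adapt the swapping procedure
of Buchem et al.~\cite{BRVW}, with groups in place of their size classes,
and analyse it with levels in the manner of Goldberg and Tarjan~\cite{GT}.
The loss is $\Delta$ per machine, however many groups the machine uses.

\begin{lemma}\label{lem:swap}
  Given a layout, a schedule of makespan at most $C+2\Delta$ can be found in
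  time polynomial in $N$ and $K$.
\end{lemma}

\begin{proof}
  Let $f_g(s)$ be the total length of the $s$ shortest jobs labelled with
  group $g$, and let $F_g(s)$ be the total size of its $s$ smallest slots.
  By (L2) and (L3), we have $f_g(s)\le F_g(s)$ whenever $s$ is the number of
  slots with labels $(g,1),\dots,(g,r)$ for some $r\ge0$. Between two
  consecutive such values, $F_g$ is linear and $f_g$ is convex. Hence
  $f_g\le F_g$ everywhere. If $\nu_g(S)$ denotes the number of slots of $g$
  on a set $S$ of machines, then (L1) gives
  \begin{equation}\label{eq:hall}
    \sum_gf_g(\nu_g(S))\le\sum_gF_g(\nu_g(S))\le(C+\Delta)|S|.
  \end{equation}

  Match the jobs of each group to its slots arbitrarily. This schedule is
  feasible, and it stays feasible when two jobs of one group are swapped.
  Give each machine a \emph{level}, initially $0$. As long as some machine
  $i$ has load greater than $C+2\Delta$, do the following, where $\ell$ is
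  the level of $i$. If there are a job $j$ on $i$ and a strictly shorter job
  $j'$ of the same group on a machine of level $\ell-1$, swap them.
  Otherwise raise the level of $i$ by one.

  We maintain two invariants:
  \begin{enumerate}
  \item[(I1)] Every machine of positive level has load greater than
    $C+\Delta$.
  \item[(I2)] If machine $i$ is at least two levels above machine $i'$, then
    no job on $i$ is longer than a job of the same group on $i'$.
  \end{enumerate}
  Invariant (I1) holds because only a machine of load greater than
  $C+2\Delta$ is raised or loses load, and a swap within a band moves at
  most $\Delta$. Raising $i$ adds conditions to (I2) only between $i$ and
  the machines of level $\ell-1$, and these hold because no swap was
  possible. Before a swap, (I2) says that the jobs of the group on levels at
  least $\ell+1$ have length at most $p_{j'}$, and those on levels at most
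  $\ell-2$ have length at least $p_j$. Since $p_{j'}<p_j$ and the two jobs
  stay on levels $\ell-1$ and $\ell$, the swap preserves (I2).

  Suppose that some machine reaches level $m$. Then one of the levels
  $0,\dots,m-1$ is empty. Let $S\neq\emptyset$ be the set of machines above
  it. By (I2), $S$ holds the shortest $\nu_g(S)$ jobs of every group $g$, so
  its total load is at most $(C+\Delta)|S|$ by~\eqref{eq:hall}. This
  contradicts (I1). Hence there are at most $m^2$ raises. The sum over all
  machines of level times load starts at zero and is never negative. It
  grows by at most $nL$ in a raise and falls by at least $1$ in a swap. So
  the procedure ends after at most $m^2nL$ swaps, and then all loads are at
  most $C+2\Delta$.
\end{proof}

As $GR=O(K^3\log^3N)$, Lemmas~\ref{lem:layout} and~\ref{lem:swap} prove
Theorem~\ref{thm:additive}. \qed

\section{Conclusion}

For tree-hierarchical restrictions, and more generally for bounded
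rankwidth, the error $\epsilon\OPT$ of the known schemes can be lowered to
$\epsilon\pmax+o(1)\cdot\OPT$ in polynomial time and to $\epsilon\pmax$ in
quasi-polynomial time. Theorem~\ref{thm:main} has the running time of an
EPTAS with respect to $\delta$. It is not an EPTAS in the sense of Schwarz's
question, since its exponent still depends on $\epsilon$.

We have not obtained error $\epsilon\pmax$ in polynomial time for all of
these instances. Corollary~\ref{cor:main} gives it when
$\OPT/\pmax=O(\log N/\log\log N)$. By Theorem~\ref{thm:additive}, the
remaining case is not $\NP$-hard for any fixed $\epsilon$, unless every
problem in $\NP$ can be solved in quasi-polynomial time.

\end{document}
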